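# ON THE SHORTEST TRAJECTORIES OF DIFFERENTIAL PREDICTION-TYPE METHODS FOR COMPUTING FIXED POINTS OF EXTREMAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $\Phi(v,w)$ be convex and differentiable in $w$. We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1.1}$$

Put $F(v)=\nabla_w\Phi(v,v)$. Following Antipin [1], we assume that $F$ is $L$-Lipschitz on $\Omega$ and that $\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|^{1+\nu}$ on $\Omega$, where $\gamma>0$ and $\nu\ge0$. By convexity,

$$\langle F(w),w-v^*\rangle\ge\gamma|w-v^*|^{1+\nu}\qquad\forall w\in\Omega. \tag{1.2}$$

Conversely, every Lipschitz operator with property (1.2) arises in this way from $\Phi(v,w)=\langle F(v),w\rangle$, and $v^*$ is then the only solution of (1.1). We therefore work with $F$.

In [1], problem (1.1) is treated as the problem of choosing a feedback $u$ in the system

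$$\dot v+v=\pi_\Omega\big(v-\beta F(v+u)\big),\qquad v(0)=v^0\in\Omega, \tag{1.3}$$

where $\pi_\Omega$ is the projection onto $\Omega$. Two feedbacks are proposed there. They give the implicit process

$$\dot v=p-v,\qquad p=\pi_\Omega(v-\beta F(p)), \tag{1.4}$$

and the explicit process

$$\dot v=p-v,\qquad p=\pi_\Omega(v-\beta F(\bar u)),\qquad\bar u=\pi_\Omega(v-\beta F(v)). \tag{1.5}$$

For (1.5), it is shown in [1] that $\bar u$ reaches a sharp equilibrium ($\nu=0$) in finite time, and that $v$ approaches a quadratic equilibrium ($\nu=1$) exponentially.

Can another feedback, or another differential method altogether, do better? Time alone cannot settle this, since multiplying the right-hand side by a constant improves any estimate in time. Counting evaluations cannot settle it either, since a trajectory meets a continuum of values of $F$. We compare methods by the *length* of the trajectory, which equals the time needed at unit speed.

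A method of *prediction range* $\alpha\ge0$, when located at $v$, may inspect $F$ near all points $w$ with $|w-v|\le\alpha|F(w)|$. It may use unlimited memory and computation. Process (1.4) has range $\beta$. Let $\ell^*$ be the least length with which such methods can guarantee, in every dimension, to reduce the distance to $v^*$ from $R$ to $\varepsilon$. The precise definition is in Section 2. We prove two results.

1. For $\nu=1$ and fixed $\varepsilon/R\in(0,1)$,
$$\ell^*\sim\frac{R-\varepsilon}{2\sqrt{\alpha\gamma}}\qquad\text{as }\alpha\gamma\to0\text{ and }\alpha L\to\infty .$$
The implicit process with $\beta=\alpha$ achieves this length. In this limit it cannot be improved even by a constant factor (Theorem 2).

2. For all $\nu\ge0$, $\alpha\ge0$ and $0<\varepsilon\le R/2$, up to factors depending only on $\nu$,
$$\ell^*\asymp\int_\varepsilon^R\big(1+\sqrt{\kappa(r)}\big)\,dr,\qquad \kappa(r)=\frac{\min\{L,1/\alpha\}}{\gamma}\,r^{1-\nu}. \tag{1.6}$$
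The processes of [1] and their iterative analogs attain this order (Theorems 1 and 3). In particular, $\ell^*$ stays bounded as $\varepsilon\to0$ if and only if $\nu<3$.

The lower bounds also cover randomized methods. They require high dimension, and they concern the class (1.2), whose operators need not be monotone. We do not determine the exact constant for bounded $\alpha L$.

Earlier work on length deals mainly with particular trajectories. Under the Polyak–Łojasiewicz condition with condition number $\kappa$, the gradient flow has length $O(R\sqrt\kappa)$ [2], and [3] gives an example of length $R\kappa^{1/4}/\log\kappa$, up to a constant. The Nesterov flow can have infinite length [4]. Lower bounds on rates for a class of differential equations, under a normalization of time, are given in [5]. Movement bounds for all algorithms are known in the chasing of convex sets [6, 7], but there the requests need not come from a fixed Lipschitz operator with a growth condition.

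Our upper bounds combine Korpelevich's inequality [8] with the passage from a Lyapunov function to a length, as in [2]. Our examples use the familiar device of revealing orthogonal directions one at a time [9–11]. Oracles that expose a ball of fixed radius were studied for convex minimization in [12].

## 2. METHODS WITH A GIVEN PREDICTION RANGE

Fix $L,\gamma>0$, $\nu\ge0$ and $0<\varepsilon<R$. For given $\Omega$ and $v^0\in\Omega$, call $F:\Omega\to\mathbb R^n$ *admissible* if it is $L$-Lipschitz and satisfies (1.2) for some $v^*\in\Omega$ with $|v^0-v^*|\le R$. The set *visible* from $v\in\Omega$ is

$$V_F(v)=\{w\in\Omega\mid |w-v|\le\alpha|F(w)|\}.$$

Operators $F$ and $G$ are *indistinguishable at* $v$ if they coincide on a neighborhood, relative to $\Omega$, of $V_F(v)\cup V_G(v)$.

A *method of range* $\alpha$ assigns to each admissible $F$ a continuous curve $v_F:[0,\infty)\to\Omega$ with $v_F(0)=v^0$. There is only one requirement: if $F$ and $G$ are indistinguishable at $v_F(s)$ for all $s\le t$, then $v_G=v_F$ on $[0,t]$.

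The *cost* is the length of $v_F$ up to its first entry into the ball $|v-v^*|\le\varepsilon$. It is $+\infty$ if there is no such entry. We put

$$\ell^*=\sup_{n,\,\Omega,\,v^0}\ \inf_{\text{methods}}\ \sup_{F\text{ admissible}}\ \text{cost}.$$

Thus the method knows $\Omega$ and all the parameters. Since $v\in V_F(v)$, it may use any derivatives of $F$ that exist along its trajectory. The constant operator $F\equiv\gamma R^\nu$ on $\Omega=[0,R]$, with $v^0=R$, shows that

$$\ell^*\ge R-\varepsilon. \tag{2.1}$$

### 2.1. The Implicit Process

In (1.4) we have $|p-v|\le\beta|F(p)|$, so $p$ is visible with $\alpha=\beta$.

The equation for $p$ always has a solution. Indeed, by the Hartman–Stampacchia theorem, the variational inequality for the continuous map $w\mapsto w-v+\beta F(w)$ is solvable on every nonempty compact convex set. Take the intersection of $\Omega$ with the ball of radius $|v-v^*|+1$ about $v^*$. Testing at $v^*$ and using (1.2) gives $|p-v^*|\le|v-v^*|$, so the ball constraint is inactive. The same estimate shows that the set of solutions $p$ is compact.

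For $\beta L\ge1$ the solution need not be unique. To have a well-defined method for every $\beta$, we also use the *Euler polygon* with step $h\in(0,1)$. At each node $v^i$ it takes the lexicographically least solution $p^i$ and moves with velocity $p^i-v^i$ for time $h$. This is a method of range $\beta$.

### 2.2. The Explicit Process

In (1.5) we take $\beta=1/(2L)$. Then $|\bar u-v|\le\beta|F(v)|\le\beta|F(\bar u)|+|\bar u-v|/2$, so (1.5) is a method of range $1/L$.

Any iterative algorithm evaluating $F$ at points of $\Omega$ becomes a method of range $0$ when its successive evaluation points are joined by segments. For the iterative analog $v^{i+1}=p^i$ of (1.5), this gives the *extragradient polygon* $v^0,\bar u^0,v^1,\bar u^1,\dots$

## 3. LENGTH OF THE CONTROLLED TRAJECTORIES

Below, $C_\nu$ and $c_\nu$ denote positive constants depending only on $\nu$. For $s>0$ put $W_s(r)=1+\sqrt{r^{1-\nu}/s}$.

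**Theorem 1.** *Let $F$ be admissible.*

*(a) Every locally absolutely continuous trajectory of (1.4) has cost at most $C_\nu\int_\varepsilon^RW_{\beta\gamma}(r)\,dr$. If $\nu=1$, its cost is at most*

$$(R-\varepsilon)\Big(1+\frac1{2\sqrt{\beta\gamma}}\Big). \tag{3.1}$$

*Both bounds hold for the Euler polygon with $\beta$ replaced by $(1-h)\beta$.*

*(b) For $\beta=1/(2L)$, process (1.5) has cost at most $C_\nu\int_\varepsilon^RW_{\gamma/L}(r)\,dr$. The same bound, increased by $2R$, holds for the extragradient polygon.*

**Proof.** For $g\ge0$ and $r,s>0$ we have

$$g^2+s|r-g|^{1+\nu}\ge\frac{gr}{C_\nu W_s(r)}. \tag{3.2}$$

Indeed, if $g\ge r/2$, the left side is at least $gr/2$. Otherwise it is at least $2g\sqrt{s(r/2)^{1+\nu}}$. Moreover, the left side is bounded away from zero for $r\ge\varepsilon$. Throughout the proof, $r=|v-v^*|$.

(a) Let $g=|p-v|$ and $s=\beta\gamma$. The projection inequality and (1.2) give $\langle v-p,p-v^*\rangle\ge s|p-v^*|^{1+\nu}$. Hence

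$$\langle v-p,v-v^*\rangle\ge g^2+s|r-g|^{1+\nu}. \tag{3.3}$$

The left side equals $-r\dot r$, so $r$ decreases and reaches $\varepsilon$ in finite time. By (3.2), $|\dot v|\le-C_\nu W_s(r)\dot r$, and integration gives the first bound.

For $\nu=1$, the right side of (3.3) is at least $2gr(\sqrt{s(1+s)}-s)$. Therefore

$$|\dot v|\le-\tfrac12\big(1+\sqrt{1+1/s}\big)\dot r,$$

which implies (3.1).

On an edge of the Euler polygon, $v-p^i=(1-\theta)(v^i-p^i)$ with $0\le\theta\le h$. Thus (3.3) holds there with $s=(1-h)\beta\gamma$. The velocity is $(p^i-v)/(1-\theta)$, and the same argument applies.

(b) Let $g=|\bar u-v|$, so that $|p-\bar u|\le g/2$. Add the projection inequality for $p$, tested at $v^*$, to that for $\bar u$, tested at $p$. This gives

$$|p-v^*|^2\le r^2-g^2-|p-\bar u|^2+2\beta\langle F(v)-F(\bar u),p-\bar u\rangle-2\beta\langle F(\bar u),\bar u-v^*\rangle.$$

The fourth term on the right is at most $g^2/4+|p-\bar u|^2$. Consequently,

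$$|p-v^*|^2\le r^2-\Delta,\qquad\Delta=\tfrac34g^2+\tfrac\gamma L|r-g|^{1+\nu}. \tag{3.4}$$

By (3.2), $g\le C_\nu\Delta\,W_{\gamma/L}(r)/r$. Along (1.5) we have $|\dot v|\le3g/2$ and

$$\frac d{dt}r^2=|p-v^*|^2-r^2-|\dot v|^2\le-\Delta-|\dot v|^2. \tag{3.5}$$

We conclude as in (a).

For the polygon, iteration $i$ has length at most $3g_i/2$, and $\Delta_i\le r_i^2-r_{i+1}^2$. Since $W_{\gamma/L}(r)/r$ decreases, the iterations with $r_{i+1}>\varepsilon$ contribute at most $C_\nu\int_\varepsilon^RW_{\gamma/L}\,dr$. There are finitely many of them. By (3.4), the next iteration has length less than $2R$. □

## 4. A FAMILY OF PROBLEMS ON A PRODUCT OF SIMPLICES

### 4.1. The Operators

Choose integers $N,d\ge1$ and a number $\rho\in(0,R]$. Put $\delta=\rho/\sqrt N$ and

$$\Omega=\Big\{x=(x_1,\dots,x_N)\ \Big|\ x_j\in\mathbb R^d,\ x_j\ge0,\ \sum_{i=1}^dx_{ji}\le\delta\Big\},\qquad v^0=0.$$

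The unknown parameter is $e=(e_1,\dots,e_N)$, where each $e_j$ is a standard basis vector of $\mathbb R^d$. The solution will be $v^*=\delta e$, so that $|v^*|=\rho$. We write

$$w_j=x_j-\delta e_j,\qquad m_k(x)=\sum_{j\le k}|w_j|^2,\qquad r_k^2=(N-k+1)\delta^2 .$$

On $\Omega$ we have $|x|\le\rho$ and

$$|w_j|\le\sqrt2\,\langle e_j,-w_j\rangle\le\sqrt2\,\delta. \tag{4.1}$$

Choose $c>0$, $b\in(0,1]$, $\sigma,\omega\ge0$ and thresholds $A_j$ such that

$$\rho^2\ge A_1\ge\dots\ge A_N\ge2\delta^2/b,\qquad\omega\rho+\sigma\sqrt N\le bc\sqrt{A_N}. \tag{4.2}$$

Let $\chi(y)$ equal $1$ for $y\le1$, equal $0$ for $y\ge1+b$, and be affine in between. Define $F=F^e$ blockwise by

$$F_j(x)=\chi_j(x)\,(cw_j-\sigma e_j)+\omega x_j,\qquad\chi_j=\chi(y_j),\quad y_j=m_{j-1}(x)/A_j. \tag{4.3}$$

The numbers $y_j$ are nondecreasing in $j$. Block $j$ carries information about $e_j$ only when the total error in the preceding blocks is small.

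**Lemma 1.** *Under conditions (4.2), the operator (4.3) is Lipschitz on $\Omega$ with constant $8c/\sqrt b$. Moreover, if $1\le k<N$, $x\in\Omega$ and $m_k(x)\le(1+b)A_{k+1}$, then*

$$|F(x)|\le(1+2b)\,c\sqrt{A_k}. \tag{4.4}$$

**Proof.** Differentiate along a segment in $\Omega$ traversed at unit speed. Almost everywhere,

$$\dot F_j=(c\chi_j+\omega)\dot x_j+(cw_j-\sigma e_j)\dot\chi_j .$$

The derivative $\dot\chi_j$ vanishes outside the interval of indices $J=\{j\mid1\le y_j\le1+b\}$. For $j\in J$,

$$|\dot\chi_j|\le\frac{2\sqrt{m_{j-1}}}{bA_j}\le\frac{2\sqrt2}{b\sqrt{A_j}} .$$

If $j,j+1\in J$, then $|w_j|^2/A_j\le y_{j+1}-y_j$. For the last index of $J$, this ratio is at most $b$ by (4.1) and (4.2). Hence $\sum_{j\in J}|w_j|^2/A_j\le2b$. Using (4.2) again, we obtain

$$|\dot F|\le c+\frac{4c}{\sqrt b}+\omega+\frac{2\sqrt2\,\sigma\sqrt N}{b\sqrt{A_N}}\le c+\frac{4c}{\sqrt b}+3c\le\frac{8c}{\sqrt b}.$$

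To prove (4.4), let $i\ge k+1$ be the last index with $y_i\le1+b$. Then $\chi_j=0$ for $j>i$, and $m_i\le(1+2b)A_i$. Therefore

$$|F(x)|\le c\sqrt{m_i}+\sigma\sqrt N+\omega\rho\le\big(\sqrt{1+2b}+b\big)c\sqrt{A_i}\le(1+2b)c\sqrt{A_k}.\qquad\square$$

### 4.2. The Length of an Arbitrary Trajectory

Put $D=(1+2b)(1+\alpha c)$. Let $K$ be the set of indices $k$ such that

$$D^2A_1\le k\delta^2,\qquad(k+1)\delta^2<\rho^2-\varepsilon^2 .$$

**Lemma 2.** *Suppose that (4.2) holds and that the operators (4.3) are admissible, with solution $\delta e$, for all $d$ and $e$. Then*

$$\ell^*\ge\ell_0:=\frac{\delta^2}{2(D+b)}\sum_{k\in K}\frac1{\sqrt{A_k}}. \tag{4.5}$$

**Proof.** We may assume that $K\ne\emptyset$. For $1\le k<N$ put

$$S_k=\{v\in\Omega\mid m_k(v)\le D^2A_k\}.$$

These sets are closed and decrease with $k$, and $S_k$ depends only on $e_1,\dots,e_k$. Note that $\sqrt{m_k}$ is $1$-Lipschitz.

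*Step 1: what can be seen from outside $S_k$.* Let $e$ and $e'$ have the same first $k$ entries. The operators $F^e$ and $F^{e'}$ coincide on the relatively open set

$$U_k=\{x\in\Omega\mid m_k(x)>(1+b)A_{k+1}\},$$

because $\chi_j=0$ there for all $j>k$. Suppose that a point $x\in\Omega\setminus U_k$ is visible from $v$ for either operator. By (4.4),

$$\sqrt{m_k(v)}\le\sqrt{m_k(x)}+|x-v|\le\big(\sqrt{1+b}+\alpha c(1+2b)\big)\sqrt{A_k}\le D\sqrt{A_k}.$$

Thus, if $v\notin S_k$, both visible sets lie in $U_k$, and the two operators are indistinguishable at $v$.

*Step 2: unseen directions are not guessed.* Fix a method, and choose $e_1,\dots,e_N$ independently and uniformly. Let $\tau_k\le\infty$ be the infimum of the times $t$ at which $v(t)\in S_k$ or the length of $v$ on $[0,t]$ exceeds $\ell_0$. These times are nondecreasing in $k$. By Step 1 and the definition of a method, $\tau_k$ and the arc of $v$ up to $\tau_k$ depend only on $e_1,\dots,e_k$.

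This arc starts at $0$ and has length at most $\ell_0$. By Minkowski's inequality, the squares of the total variations of its coordinates sum to at most $\ell_0^2$. Hence, for $\eta\in(0,1)$, at most $\ell_0^2/(\eta\delta)^2$ coordinates ever exceed $\eta\delta$ on the arc. Given $e_1,\dots,e_k$, any such coordinate in a block $j>k$ is selected by $e_j$ with probability $1/d$. Therefore, with probability at least $1-N\ell_0^2/(\eta^2\delta^2d)$,

$$\langle v_j(t),e_j\rangle\le\eta\delta\qquad\text{for all }1\le k<j\le N\text{ and all finite }t\le\tau_k. \tag{4.6}$$

*Step 3: the cost on the event (4.6).* Put $M=1+\max K$. Then $(N-M)\delta^2>\varepsilon^2$, and we take $\eta$ so small that $(1-\eta)^2(N-M)\delta^2>\varepsilon^2$. By (4.6), the trajectory stays outside the $\varepsilon$-ball up to time $\tau_M$.

Suppose that the cost is at most $\ell_0$. Then, for $k\le M$, the time $\tau_k$ is finite and is the time of first entry into $S_k$. For $k\in K$ we have $m_k(0)=k\delta^2\ge D^2A_k$, so continuity gives $m_k(v(\tau_k))=D^2A_k$. By (4.6),

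$$m_{k+1}(v(\tau_k))\ge D^2A_k+(1-\eta)^2\delta^2,\qquad\text{whereas}\qquad m_{k+1}(v(\tau_{k+1}))\le D^2A_k .$$

Since $\delta^2\le bA_k/2$, the length on $[\tau_k,\tau_{k+1}]$ is at least

$$\sqrt{D^2A_k+(1-\eta)^2\delta^2}-D\sqrt{A_k}\ge\frac{(1-\eta)^2\delta^2}{2(D+b)\sqrt{A_k}} .$$

Summing over $k\in K$, we see that on the event (4.6) the cost is always at least $(1-\eta)^2\ell_0$. It remains to let $d\to\infty$ and then $\eta\to0$. □

The distribution of $e$ does not depend on the method. By averaging, (4.5) also bounds the expected cost of randomized methods.

**Remark.** Within system (1.3), even complete knowledge of $F$ does not help. Take $d=1$, so that $\Omega$ is a cube. Consider any trajectory of (1.3), with any $\beta>0$ and any control such that $v+u\in V_F(v)$. Before the first entry into $S_k$, Step 1 gives $F_j(v+u)=\omega(v+u)_j\ge0$ for $j>k$. Hence these coordinates of $v$ remain zero. Thus (4.6) holds with $\eta=0$, and the cost is at least $\ell_0$.

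We shall also use a limiting form of Lemma 2. Let $A_k=A(r_k)$, where $A$ is positive, continuous and nondecreasing on $[0,\rho]$. Suppose that the hypotheses of the lemma hold for all large $N$, with $\rho$, $b$ and $c$ fixed. The sum in (4.5) is a Riemann sum in the variable $r^2$, so

$$\ell^*\ge\frac1{D+b}\int_\varepsilon^{\rho'}\frac{r\,dr}{\sqrt{A(r)}},\qquad\text{provided that}\quad\rho'^2:=\rho^2-D^2A(\rho)>\varepsilon^2. \tag{4.7}$$

## 5. THE EXACT CONSTANT FOR A QUADRATIC EQUILIBRIUM

**Theorem 2.** *Let $\nu=1$, $0<\varepsilon<R$ and $0<b\le1/2$. If $\alpha L\ge8/\sqrt b$ and $\alpha\gamma\le b^4/16$, then*

$$\frac{R-\varepsilon-2bR}{(2+5b)\sqrt{\alpha\gamma}}\le\ell^*\le(R-\varepsilon)\Big(1+\frac1{2\sqrt{\alpha\gamma}}\Big). \tag{5.1}$$

*In particular, for fixed $\varepsilon/R$, the ratio $2\sqrt{\alpha\gamma}\,\ell^*/(R-\varepsilon)$ tends to $1$ as $\alpha\gamma\to0$ and $\alpha L\to\infty$.*

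**Proof.** The upper bound follows from Theorem 1(a), applied to the Euler polygon with $\beta=\alpha$ and $h\to0$.

For the lower bound we may assume that $R-\varepsilon-2bR>0$. In (4.3) take

$$\rho=R,\quad c=1/\alpha,\quad\omega=2\gamma,\quad\sigma=2\gamma\delta,\quad A(r)=\alpha\gamma\max\{r,bR\}^2 .$$

Then

$$\omega\rho+\sigma\sqrt N=4\gamma R\le b^2R\sqrt{\gamma/\alpha}\le bc\sqrt{A_N},$$

so (4.2) holds for all large $N$. By Lemma 1, $F$ is $L$-Lipschitz.

Let us verify (1.2). We have $F_j=\chi_j(c+2\gamma)w_j+2\gamma(1-\chi_j)x_j$ and $2\langle x_j,w_j\rangle-|w_j|^2=|x_j|^2-\delta^2$. Hence

$$\langle F_j,w_j\rangle-\gamma|w_j|^2=\chi_j(c+\gamma)|w_j|^2+\gamma(1-\chi_j)\big(|x_j|^2-\delta^2\big). \tag{5.2}$$

If all $\chi_j$ equal $1$, each of these expressions is nonnegative. Otherwise, let $k$ be the first index with $\chi_k<1$. Then $m_{k-1}>A_k$, and the sum of (5.2) over $j$ is at least

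$$cm_{k-1}-\gamma r_k^2\ge cA_k-\gamma r_k^2\ge0 .$$

Thus $F$ is admissible.

Here $D=2+4b\le4$, so $D^2A(R)\le b^4R^2$ and $\rho'\ge(1-b)R>\varepsilon$. By (4.7),

$$\ell^*\ge\frac1{(2+5b)\sqrt{\alpha\gamma}}\int_\varepsilon^{(1-b)R}\frac{r\,dr}{\max\{r,bR\}}\ge\frac{R-\varepsilon-2bR}{(2+5b)\sqrt{\alpha\gamma}} .$$

The last assertion follows because $b$ can be taken arbitrarily small. □

## 6. SHARP EQUILIBRIA AND ARBITRARY GROWTH

Put $\Lambda=\min\{L,1/\alpha\}$, with $\Lambda=L$ for $\alpha=0$. Then $\kappa(r)=\Lambda r^{1-\nu}/\gamma$.

**Theorem 3.** *For all $\nu\ge0$, $\alpha\ge0$ and $0<\varepsilon\le R/2$,*

$$c_\nu\int_\varepsilon^R\big(1+\sqrt{\kappa(r)}\big)dr\le\ell^*\le C_\nu\int_\varepsilon^R\big(1+\sqrt{\kappa(r)}\big)dr. \tag{6.1}$$

**Proof.** The upper bound follows from Theorem 1. For $\alpha\ge1/L$ we use the Euler polygon with $\beta=\alpha$ and $h=1/2$. For $\alpha<1/L$ we use the extragradient polygon.

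For the lower bound, take $b=1$, $c=\Lambda/8$ and $\omega=0$ in (4.3). Then $D<4$ and $D+b<5$. Whenever (4.2) holds, $F$ is $L$-Lipschitz.

For $x\in\Omega$, let $k$ be the first index with $\chi_k<1$. If there is none, put $k=N+1$ and $r_k=0$. Writing $w=x-v^*$, we obtain from (4.1)

$$\langle F(x),w\rangle\ge cm_{k-1},\qquad\text{and}\quad m_{k-1}>A_k\ \text{ if }k\le N. \tag{6.2}$$

*The case $0\le\nu<1$.* Here $\kappa$ is increasing. By (2.1), it suffices to prove that $\ell^*\ge c_\nu R\sqrt{\kappa(R)}$ when $\kappa(R)\ge2048$. Take

$$\rho=R,\quad A_j=A=\frac{4\gamma R^{1+\nu}}c=\frac{32R^2}{\kappa(R)}\le\frac{R^2}{64},\quad\sigma=2\gamma R^\nu=\frac{cA}{2R},\quad N=\Big\lceil\frac{2R^2}A\Big\rceil .$$

Since $2R^2/A\le N\le3R^2/A$, conditions (4.2) hold.

Recall that $|w|\le\sqrt2R$. If $k\le N$, then (6.2) gives $\langle F,w\rangle\ge cA\ge\gamma|w|^{1+\nu}$. If $k=N+1$, then (4.1) gives $\langle F,w\rangle\ge\sigma|w|/\sqrt2\ge\gamma|w|^{1+\nu}$. Thus $F$ is admissible.

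The set $K$ contains all integers in $[N/4,\,3N/4-1)$. Since $N\ge128$, there are at least $N/4$ of them. By Lemma 2,

$$\ell^*\ge\frac{R^2}{40\sqrt A}=\frac{R\sqrt{\kappa(R)}}{40\sqrt{32}} .$$

*The case $\nu\ge1$.* Here $\kappa$ is nonincreasing. Put $q=(1+\nu)/2$ and $\kappa_0=512\cdot6^q$. If $\kappa(2\varepsilon)<\kappa_0$, then $\kappa\le2^{\nu-1}\kappa_0$ on $[\varepsilon,R]$, and (2.1) suffices.

Otherwise, let $\rho$ be the largest number in $[2\varepsilon,R]$ with $\kappa(\rho)\ge\kappa_0$. Take

$$\sigma=0,\qquad A(r)=3^q\gamma\max\{r,\varepsilon\}^{2q}/c .$$

For $r\ge\varepsilon$ this equals $8\cdot3^qr^2/\kappa(r)$. In particular, $A(\rho)\le\rho^2/64$, and (4.2) holds for all large $N$.

To verify (1.2), note that

$$|w|^2\le m_{k-1}+2r_k^2\le3\max\{m_{k-1},r_k^2\}.$$

If $r_k^2>m_{k-1}$, then $k\le N$ and $\gamma|w|^{2q}\le cA_k\le cm_{k-1}$. If $r_k^2\le m_{k-1}$, then

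$$\gamma|w|^{2q}\le3^q\gamma(2\rho^2)^{q-1}m_{k-1}\le cm_{k-1},$$

because $m_{k-1}\le2\rho^2$ and $\kappa(\rho)\ge8\cdot6^q$. By (6.2), $F$ is admissible.

Since $\rho'\ge3\rho/4$, inequality (4.7) yields

$$\ell^*\ge c_\nu\int_\varepsilon^{3\rho/4}\sqrt{\kappa(r)}\,dr\ge\frac{c_\nu}2\int_\varepsilon^\rho\sqrt{\kappa(r)}\,dr .$$

The second inequality uses $\rho\ge2\varepsilon$ and the monotonicity of $\kappa$. The remaining integral of $\sqrt\kappa$, over $[\rho,R]$, is at most $\sqrt{\kappa_0}\,(R-\varepsilon)$ and is covered by (2.1). □

A lower bound on length becomes a lower bound on time once the energy of the trajectory is restricted. By (3.5), process (1.5) with $\beta=1/(2L)$ satisfies $\int_0^\infty|\dot v|^2dt\le R^2$.

**Corollary.** *Suppose that a method of range $\alpha\le1/L$ is given for every $n$, $\Omega$ and $v^0$. Suppose also that, for every admissible operator, its trajectory is locally absolutely continuous, satisfies $\int_0^\infty|\dot v|^2dt\le ER^2$, and comes within $R/2$ of $v^*$ by time $T$. Then*

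$$T\ge c_\nu\frac{LR^{1-\nu}}{\gamma E}.$$

**Proof.** By the Cauchy–Schwarz inequality, the cost for $\varepsilon=R/2$ is at most $R\sqrt{ET}$. By Theorem 3, $\ell^*\ge c_\nu R\sqrt{\kappa(R)}$. □

For $\beta=1/(2L)$ and $\gamma\le L$, the exponent in [1, Theorem 2] is of order $\gamma/L$. By the Corollary, no method with the same range and the same energy bound improves this order. For a sharp equilibrium, every such method needs time at least of order $LR/\gamma$ in the worst case.

Finally, consider $\varepsilon\to0$ with the other parameters fixed. By Theorem 3, the shortest guaranteed length stays bounded for $\nu<3$. It grows as $\sqrt{\Lambda/\gamma}\,\ln(R/\varepsilon)$ for $\nu=3$, and as $\sqrt{\Lambda/\gamma}\,\varepsilon^{(3-\nu)/2}$ for $\nu>3$. The degenerate class of [1] contains the problems considered here for every $\gamma>0$. Letting $\gamma\to0$ shows that on that class no method of finite range can guarantee to halve the distance within a length independent of the problem and the dimension.

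## LITERATURE CITED

1. A.S. Antipin, "On differential prediction-type gradient methods for computing fixed points of extremal mappings," *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995).
2. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Trans. Amer. Math. Soc.*, **362**, pp. 3319–3363 (2010).
3. C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, **22** (2021); arXiv:1908.01089.
4. E.K. Ryu, "Nesterov flow may travel infinitely long to converge to a minimizer," arXiv:2604.06651 (2026).
5. M. Muehlebach and M.I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," *Proc. ICML* (2020).
6. J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, **9**, pp. 293–321 (1993).
7. D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates," arXiv:2609.20701 (2026).
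8. G.M. Korpelevich, *Ekonomika i Mat. Metody*, **12**, No. 4, pp. 747–756 (1976).
9. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).
10. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, **184**, pp. 71–120 (2020).
11. P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *Proc. COLT* (2023); arXiv:2212.13551.
12. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," *Proc. NeurIPS* (2020).
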